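# Scan bounds for subtree disassembly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subtree disassembly was designed to detect negative cycles, but Cherkassky and Goldberg observed that it also makes the Bellman–Ford–Moore algorithm much faster. We prove polynomial speedups for the version that scans vertices in order of tree depth. On one-way toroidal grids it runs in linear time if some potential transformation puts the lengths in a fixed positive range. The synchronous Bellman–Ford–Moore algorithm takes $\Theta(n^{3/2})$ expected time on square grids of this kind with random lengths. On layered networks of fixed width $w$, the depth-ordered version runs in $O(n\log^{w-1}n)$ time for all real lengths. On two-way lattices of side $L$ and fixed dimension, with the source joined to one face and bounded nonnegative i.i.d. lengths, it makes $O(L^{3/4}\log^{1/4}L)$ expected scans per vertex for almost every positive shift of the lengths. There the synchronous algorithm can need $\Omega(L)$. On bipartite networks these bounds hold for the usual queue implementations as well. We also show that Tarjan's original queue discipline can be quadratic at width three, and that both versions can be nearly quadratic on two-way planar lattices.

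**Key words.** shortest paths – negative cycles – labeling method – average-case analysis – first-passage percolation

## 1. Introduction

Given a network with $n$ vertices, $m$ arcs and a source, we want either a negative cycle or the distances from the source. The Bellman–Ford–Moore (BFM) algorithm does this in $O(nm)$ time. Recent algorithms take nearly linear time for polynomially bounded integer lengths [3] and almost linear time for real lengths [7]. They leave the classical framework: an algorithm limited to labeling operations and simple comparisons needs $\Omega(n^3)$ steps on complete graphs [2].

Simple labeling algorithms nevertheless do very well in experiments. Tarjan [14] added *subtree disassembly* to BFM in order to detect cycles at once. When the label of a vertex decreases, its descendants are removed from the current tree. Cherkassky and Goldberg [5] discovered that this changes the observed growth of the running time. On their $256\times256$ toroidal grids, BFM makes 98 scans per vertex and Tarjan's algorithm makes fewer than 3. On layered networks with 65,537 vertices, the figures are 3,176 and 13. They also introduced an *ideal* version, which scans vertices in order of depth, and found that it performs almost identically.

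Their explanation is that a scanned label always equals the length of its tree path. This does not say how many scans are saved. Later work includes further experiments with hard instances [4] and average-case lower bounds for classical algorithms [10]. We know of no earlier proof that subtree disassembly gives an asymptotic gain on a natural class of networks.

We give such proofs, based on two mechanisms. First, the vertices scanned in one pass have equal depth in a single subtree of the network. In some graphs every such set is small. Second, a vertex can be scanned long before its label is exact only near an arc across which shortest path depth jumps. We use concavity to show that large jumps disappear when a generic constant is added to all lengths. Figure 1 summarizes the results.

| Networks | Lengths | Synchronous BFM | Ideal algorithm |
|---|---|---|---|
| Square toroidal grids | arbitrary | $O(n)$ | $O(\sqrt n)$ |
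| Square toroidal grids | random, fixed positive range | $\Theta(\sqrt n)$ | $O(1)$ |
| Fixed width $w\ge2$ | worst case | $\Theta(n)$ | $O(\log^{w-1}n)$ |
| $X$ layers of diameter $\Delta\le X$ | bounded, one random shift | $O(X)$ | $O(\sqrt{\Delta X})$ |
| Lattices of side $L$ | uniform on $[b,1+b]$, almost every $b\in(0,\frac12)$ | $\Theta(L)$ | $O(L^{3/4}\log^{1/4}L)$ |
| Planar lattices | worst case | $O(n)$ | $\Omega(n^{1-\epsilon})$ |

**Fig. 1.** Scans per vertex, in expectation where lengths are random. The theorems give the exact assumptions

These are bounds on particular algorithms, and they do not improve the complexity of the general problem. The lattice bound also falls short of the nearly constant number of scans seen in experiments.

Our probabilistic tools come from first-passage percolation. The relation between shifted lengths and the number of arcs on a shortest path goes back to Hammersley and Welsh [8]; see also [9]. Lemma 6 follows the method of Alexander [1] and Rhee [11]. Theorem 5 is a smoothed bound in the sense of Spielman and Teng [12], with a perturbation that consists of one random number.

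Section 2 fixes notation, and Section 3 describes the algorithms and the two mechanisms. Sections 4 and 5 apply the first mechanism to toroidal grids and narrow networks. Sections 6 and 7 apply the second to wide layered networks and lattices. Section 8 contains concluding remarks.

## 2. Definitions and notation

A *network* is a directed graph without loops or parallel arcs, with real arc lengths $\ell$ and a source $s$ from which all vertices are reachable. It is *bipartite* if its underlying undirected graph is. When there is no negative cycle, $\mathrm{dist}(v)$ is the distance from $s$ to $v$, and $h(v)$ is the smallest number of arcs on a shortest path from $s$ to $v$.

A *potential transformation* replaces $\ell(u,v)$ by $\ell(u,v)+\phi(u)-\phi(v)$. The algorithms below compare only walks with the same endpoints, so such a transformation does not change their execution [6]. Our results for positive lengths therefore also hold after the lengths have been disguised in this way, as they are in [5].

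Let $d_k(v)$ be the smallest length of a walk from $s$ to $v$ with at most $k$ arcs. *Synchronous BFM* scans $s$ in pass 0. In pass $k\ge1$ it scans the vertices whose labels decreased in pass $k-1$, using the labels they had when pass $k$ began. Thus it scans $v$ in pass $k$ exactly when $d_k(v)<d_{k-1}(v)$.

The letter $C$ denotes constants that may change from line to line. Constants may depend on any parameter described as fixed.

## 3. Subtree disassembly

The algorithm keeps labels $d$ and a tree $T$ rooted at $s$. Initially $T=\{s\}$, $d(s)=0$, and all other labels are infinite. To *scan* $u$, it treats each arc $(u,v)$ with $d(u)+\ell(u,v)<d(v)$ as follows.

1. If $v$ is an ancestor of $u$, report a negative cycle and stop.
2. Otherwise remove all proper descendants of $v$ from $T$. They keep their labels.
3. Set $d(v)=d(u)+\ell(u,v)$ and make $v$ a child of $u$.

The label of every vertex of $T$ is the length of its tree path.

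The *ideal algorithm* works in passes $k=0,1,\ldots$. Pass $k$ scans the vertices of depth $k$ in $T$, in any order, skipping those that are moved or removed before their turn. The algorithm stops when a pass has nothing to scan. The code BFCM of [5] is an instance of it.

*Tarjan's algorithm* instead appends a relabeled vertex to a first-in, first-out queue unless it is already there. A vertex that reaches the head of the queue is scanned if it belongs to $T$.

Both algorithms are correct, and the work of disassembly is paid for by the work of building $T$ [5, 14]. On graphs of bounded degree, apart from the source, the running time is therefore proportional to $n$ plus the number of scans.

**Lemma 1.** *On a bipartite network, Tarjan's algorithm is an instance of the ideal algorithm, and the queue implementation of BFM is synchronous.*

*Proof.* Define pass $k$ to process the vertices appended in pass $k-1$. By induction they all lie on one side of the bipartition. Scanning them relabels only vertices of the other side, so none of them is relabeled during pass $k$. In Tarjan's algorithm, those still in $T$ are exactly the vertices of depth $k$. □

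The first mechanism is the following observation.

**Lemma 2.** *The ideal algorithm makes at most $n$ nonempty passes. The vertices scanned in pass $k$ all have depth $k$ in one subtree of the network rooted at $s$.*

*Proof.* Vertices attached during pass $k$ have depth $k+1$, so we can take the tree at the start of the pass. No depth exceeds $n-1$. □

The second mechanism relates this tree to the final one.

**Lemma 3.** *Suppose there is no negative cycle. From the start of pass $h(v)$ on, $v$ belongs to $T$, has depth $h(v)$, and has $d(v)=\mathrm{dist}(v)$.*

*Proof.* A vertex of $T$ with an exact label is never moved or removed, since an improvement at it or at an ancestor would give a shorter walk to it.

Now use induction on $k=h(v)$. The predecessor $u$ of $v$ on a shortest path with $k$ arcs has $h(u)=k-1$, so $d(v)$ is exact after pass $k-1$. A label set in pass $j$ is the length of a path with $j+1$ arcs. Hence $d(v)$ became exact in pass $k-1$ and no earlier, and $v$ was then attached at depth $k$. □

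**Lemma 4.** *Suppose there is no negative cycle. Let $a,\Lambda\ge0$ be such that*
$$h(v)\le h(u)+aj+\Lambda$$
*whenever there is a path with $j$ arcs from $u$ to $v$. Then the ideal algorithm scans each vertex at most $1+a^2+(a+1)\Lambda$ times.*

*Proof.* By Lemma 3, $v$ is not scanned after pass $h(v)$. Suppose it is scanned in pass $k<h(v)$, and consider its tree path at the start of that pass. Let $u'$ be the first vertex on the path with $h(u')>k$, and let $u$ be its parent.

By Lemma 3, $u$ has depth $h(u)$. The path from $u$ to $v$ therefore has $j=k-h(u)$ arcs, and
$$j<h(u')-h(u)\le a+\Lambda .$$
It follows that $h(v)-k\le h(v)-h(u)\le a(a+\Lambda)+\Lambda$. Each pass scans $v$ at most once. □

## 4. Toroidal grids

The *toroidal grid* has vertices $(x,y)\in\mathbf Z_X\times\mathbf Z_Y$, *forward* arcs from $(x,y)$ to $(x+1,y)$, and *upward* arcs from $(x,y)$ to $(x,y+1)$. The source has arcs to all vertices $(0,y)$. This is the skeleton of the SQNC families of [5]. For even $X$ and $Y$ we also allow the version in which the source has arcs only to the vertices $(0,y)$ with $y$ even. That version is bipartite.

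**Theorem 1.** *On a toroidal grid with arbitrary real lengths, each pass of the ideal algorithm makes at most $Y$ scans. If some potential transformation puts all lengths in a fixed range $[\alpha,\beta]$ with $\alpha>0$, the algorithm runs in $O(n)$ time.*

*Proof.* By Lemma 2, the first claim follows if no tree rooted at $s$ has two vertices of the same depth $k\ge1$ in one row.

Suppose it has. Delete $s$ from the two tree paths and lift them to paths $P,P'$ in $\mathbf Z^2$ that start in column 0 and end in the same row. Let their ends be $(x,y)$ and $(x',y)$, where $x<x'$. Both paths have $k-1$ arcs. They therefore start at points $(0,o)$ and $(0,o')$ with $o'-o=x'-x>0$.

Both paths meet each line on which the coordinate sum is $\lambda$, for $\lambda=o',\ldots,x+y$. On the first of these lines, the column of $P'$ is 0 and hence at most the column of $P$. On the last, $P'$ is in a row at most $y$, so its column is at least that of $P$. The difference of the columns changes by at most one from line to line. Thus $P$ and $P'$ share a point. The two paths give this vertex depths that differ by $o'-o$, which is impossible in a tree.

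For the second claim, every vertex is reachable by a path with at most $X+1$ arcs. Hence $h(v)\le(X+1)\beta/\alpha$, and there are at most $1+Y(X+1)\beta/\alpha$ scans. □

The next theorem covers the length distributions used in [5].

**Theorem 2.** *Let $X=Y=L$ and let the lengths be independent, with values in a fixed range $[\alpha,\beta]$, $\alpha>0$. Suppose the forward arcs have a fixed nonconstant distribution and the upward arcs have a fixed distribution. Then synchronous BFM makes $\Theta(n^{3/2})$ scans in expectation.*

*Proof.* There are $O(L)$ passes, which gives the upper bound.

For the lower bound let $J=\lfloor\epsilon L\rfloor$, where $\epsilon$ is a small constant. For large $L$ we may ignore walks that wrap around horizontally, because every vertex of column 0 is reachable by at most two arcs. A remaining walk to $v=(x,y)$ with $x+1+j$ arcs enters the grid at $(0,y-j)$.

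Let $g(x,j)$ be the distance from $(0,0)$ to $(x,j)$ in the infinite quadrant with the same length distributions. By reflection, the smallest lengths of paths with $x+j$ arcs from $(0,y-j)$ to $v$, for $0\le j\le J$, are jointly distributed as the numbers $g(x,j)$. Under this identification, $v$ is scanned in pass $x+1+j$ if $(0,y-j)$ is joined to $s$ and
$$g(x,j)<g(x,i)-\beta\quad\text{for all }0\le i<j. \tag{1}$$

Call $j$ *steep* at $x$ if $g(x,j)<g(x,j-1)-2\beta$. Let $U_x$ be the number of indices in $[1,J]$ that are not steep at $x$. We always have $g(x,j)\le g(x,j-1)+\beta$. So (1) holds if every interval $(i,j]$ is at least half steep.

Take the largest $j$ for which some such interval is less than half steep, remove that interval, and continue with the indices below it. The removed intervals are disjoint and have total size at most $2U_x$. Therefore $v$ is scanned at least $\lfloor J/2\rfloor-2U_x$ times.

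It remains to bound $U_x$. Let $S_j$ be the total length of the $R$ forward arcs in row $j$ from column $x$ to column $x+R$. By the central limit theorem we can fix $R$ so that
$$\mathbf E\max(0,S_j-S_{j-1}-3\beta)\ge1.$$
Put $Z(x,j)=g(x,j)+S_j-g(x+R,j)\ge0$. We have $g(x+R,j)\le g(x,j-1)+S_{j-1}+\beta$. If $j$ is not steep at $x$, this gives $Z(x,j)\ge S_j-S_{j-1}-3\beta$. The two sums are independent of $g(x,\cdot)$, so
$$\Pr[j\text{ is not steep at }x]\le \mathbf E Z(x,j).$$

Let $\bar\ell$ be the mean length of a forward arc. Summing over $x$,
$$\sum_{x=0}^{L-1}\mathbf E Z(x,j)=LR\bar\ell+\sum_{x=0}^{R-1}\mathbf E g(x,j)-\sum_{x=L}^{L+R-1}\mathbf E g(x,j).$$
Each term of the first sum on the right is at most $\beta(R+J)$. For the second sum, note that the first $L$ forward arcs of a path can be chosen in at most $\binom{L+J}{J}$ ways. Hoeffding's inequality then shows that each term is at least $(\bar\ell-\eta)L$, where $\eta=\beta\sqrt{\epsilon\ln(2e/\epsilon)}$.

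The total is at most $R(\eta L+\beta J+\beta R)$, which is at most $L/8$ for small $\epsilon$ and large $L$. Thus $\sum_x\mathbf E U_x\le JL/8$. The expected number of scans is at least $L^2(\lfloor J/2\rfloor-J/4)=\Omega(L^3)$. □

## 5. Narrow networks

A network has *width* at most $w$ if its vertices can be divided into a sequence of layers, each with at most $w$ vertices, so that every arc lies within a layer or joins consecutive layers. Arcs may point in either direction. If layers have bounded size and arcs span a bounded number of layers, the width is bounded, as one sees by merging layers. The same holds if the layers wrap around, by folding the cycle of layers in half.

**Theorem 3.** *For fixed $w$, the ideal algorithm finds a negative cycle or all distances in a network of width $w$ with arbitrary real lengths in $O(n\log^{w-1}n)$ time.*

*Proof.* Call a rooted subtree *flat* if all its leaves have the same depth. The *height* of one of its vertices is the number of arcs from that vertex down to a leaf. Let $f(t)$ be the largest number of leaves of a flat subtree with at most $t$ vertices in each layer, and let $f(0)=0$. By Lemma 2 there are at most $nf(w)$ scans.

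Given such a tree, choose two root-to-leaf paths, one through the first layer that the tree meets and one through the last. Their union is connected, so it meets every layer in between. Deleting it leaves flat trees with at most $t-1$ vertices per layer.

Consider the trees that hang from one of the two paths at vertices with heights in $[2^i,2^{i+1})$. Each has at least $2^i$ vertices. All lie fewer than $2^{i+1}$ arcs below the highest of these path vertices, and hence in fewer than $2^{i+2}$ layers. So there are at most $4w$ of them. Therefore
$$f(t)\le 2+8w\lceil\log_2 n\rceil f(t-1),$$
and $f(w)=O(\log^{w-1}n)$. □

*Remark 1.* The bound is tight for $w=2$. Take vertices $a_i,b_i$ for $1\le i\le X$, with $s=a_1$ and arcs $(a_i,a_{i+1})$ and $(b_{i+1},b_i)$ of length 0. Give the arc $(a_i,b_i)$ length $-\nu(i)$, where $2^{\nu(i)}$ is the largest power of two dividing $i$. The label $-\nu(i)$ moves from $b_i$ through $2^{\nu(i)}$ vertices, one per pass. A smaller label reaches $b_i$ at least $2\cdot2^{\nu(i)}$ passes after it does. There are thus at least $\sum_i2^{\nu(i)}=\Omega(n\log n)$ scans. If $(a_i,b_i)$ has length $-i$ instead, BFM scans $b_j$ once for each $i\ge j$ and takes $\Omega(n^2)$ time.

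The ideal algorithm and Tarjan's algorithm behaved alike in the experiments of [5]. On networks that are not bipartite they can differ by a nearly linear factor.

**Theorem 4.** *There are networks of width three on which Tarjan's algorithm makes $\Omega(n^2)$ scans.*

*Proof.* Layer $i$, for $1\le i\le X$, consists of $a_i,c_i^0,c_i^1$, and $s=a_1$. The arcs $(a_i,a_{i+1})$, $(c_i^t,c_{i-1}^t)$ and $(c_i^t,c_i^{1-t})$ have length 0. The arc $(a_i,c_i^{\,i\bmod2})$ has length $-i$ and is examined after $(a_i,a_{i+1})$. There is no negative cycle.

We claim that for each $i<X$, with $t=i\bmod2$, the queue is at some time
$$a_{i+1},\,c_i^t,\,c_{i-1}^t,\ldots,c_1^t .$$
At that time $c_i^t$ is a child of $a_i$ with label $-i$, and all other vertices have larger labels.

This holds for $i=1$ after $s$ is scanned. Suppose it holds for some $i\le X-2$. Scanning $a_{i+1}$ appends $a_{i+2}$ and $c_{i+1}^{1-t}$. Then, for $j=i,\ldots,1$, the scan of $c_j^t$ gives label $-i$ to $c_j^{1-t}$, which is appended. If $j>1$, it also gives label $-i$ to $c_{j-1}^t$. That vertex is now in $T$ and at the head of the queue, so it is scanned next. The claim follows for $i+1$, and the step takes $i+1$ scans. □

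## 6. Shifted lengths

Lemma 2 is of little use when layers are wide and well connected. For such networks we use Lemma 4.

Let the lengths be $\omega(e)+b$, where $\omega(e)\in[0,1]$ and the *shift* $b>0$ is the same for all arcs. We write $\mathrm{dist}_b$ for the resulting distances.

**Lemma 5 (See [8, 9]).** *If the shift is $b$ and $0<\delta<b$, then*
$$\frac{\mathrm{dist}_{b+\delta}(v)-\mathrm{dist}_b(v)}{\delta}\le h(v)\le\frac{\mathrm{dist}_b(v)-\mathrm{dist}_{b-\delta}(v)}{\delta}.$$

*Proof.* Under the shift $b\pm\delta$, a shortest path with $h(v)$ arcs has length $\mathrm{dist}_b(v)\pm\delta h(v)$. □

Consider a network with layers $0,\ldots,X$ of any size, where layer 0 is $\{s\}$. Assume the following.

- No arc goes more than one layer forward.
- Every vertex outside layer $X$ has an arc to the next layer.
- Every vertex can reach every vertex of its own layer by at most $\Delta$ arcs, where $1\le\Delta\le X$.

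**Theorem 5.** *In such a network let the numbers $\omega(e)\in[0,1]$ be arbitrary, and let $b$ be uniform on a fixed interval $[b_0,b_1]$ with $0<b_0<b_1$. Then the ideal algorithm scans each vertex $O(\sqrt{\Delta X})$ times in expectation.*

*Proof.* Let $x(v)$ be the layer of $v$. For $x\le y$ let $F_{x,y}(b)$ be the smallest length of a path from layer $x$ to layer $y$. It is a minimum of linear functions of $b$ and so is concave. For shifts in $[b_0/2,2b_1]$ its slopes lie between 0 and $C(y-x)$, and the assumptions give
$$F_{0,y}=F_{0,x}+F_{x,y}+O(\Delta),\qquad \mathrm{dist}_b(v)=F_{0,x(v)}(b)+O(\Delta). \tag{2}$$

Let $\delta=(b_0/2)\sqrt{\Delta/X}$. For a function $f$ put
$$Df(b)=\frac{f(b)-f(b-\delta)}{\delta},\qquad Kf(b)=Df(b)-Df(b+\delta).$$
If $f$ is concave, then $Kf\ge0$. Taking $y=X$ in (2), we get $KF_{0,x}\le KF_{0,X}+O(\Delta/\delta)$ for every $x$. Set $\Lambda=KF_{0,X}(b)+\Delta/\delta$. Lemma 5 and (2) now give
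$$h(v)=DF_{0,x(v)}(b)+O(\Lambda).$$

For $x\le y$, equation (2) also gives $DF_{0,y}-DF_{0,x}=DF_{x,y}+O(\Lambda)$, where $0\le DF_{x,y}\le C(y-x)$. A path with $j$ arcs advances at most $j$ layers. So $h(v)\le h(u)+Cj+O(\Lambda)$ whenever such a path leads from $u$ to $v$. By Lemma 4, every vertex is scanned $O(1+\Lambda)$ times.

Finally, the integral of $K$ telescopes:
$$\int_{b_0}^{b_1}KF_{0,X}\,db=\int_{b_0}^{b_0+\delta}DF_{0,X}\,db-\int_{b_1}^{b_1+\delta}DF_{0,X}\,db\le C\delta X .$$
Thus $\mathbf E\Lambda=O(\delta X+\Delta/\delta)=O(\sqrt{\Delta X})$. □

## 7. Lattices

The *lattice* of dimension $q\ge2$ and side $L$ has vertices $(x,y)$ with $0\le x<L$ and $y\in\mathbf Z_L^{q-1}$. The *layer* of a vertex $v$ is its first coordinate $x(v)$, and we set $x(s)=0$. Neighbors are joined by arcs in both directions. The source has arcs to all of layer 0. For even $L$ we also allow the bipartite version, in which it has arcs only to the vertices of layer 0 with even coordinate sum.

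In Sections 7.1 and 7.2, the dimension is fixed and the numbers $\omega(e)$ are independent, with a fixed distribution on $[0,1]$. The results of these two sections also hold if all arcs that decrease $x$ are omitted. For $q=2$, this gives the graph of the Grid-SSquare family of [5, 6].

### 7.1. The ideal algorithm

**Theorem 6.** *For almost every fixed $b>0$, the ideal algorithm scans each vertex of the lattice $O(L^{3/4}\log^{1/4}L)$ times in expectation.*

Lattice layers have diameter $\Theta(L)$, so Theorem 5 gives no saving. We show that random lengths make the distances within a layer much closer than this diameter suggests.

We use Talagrand's inequality [13, Theorem 6.6]. Let $f$ be a convex or concave function of independent variables in $[0,1]$, with Euclidean Lipschitz constant $\lambda$ and median $M$. Then $\Pr[|f-M|\ge t]\le4e^{-t^2/(16\lambda^2)}$.

**Lemma 6.** *There is a nondecreasing concave function $\mu$ on $(0,\infty)$ with the following property. Fix a compact interval $I\subset(0,\infty)$. For each $b\in I$ and all large $L$, with probability at least $1-1/L$, every vertex $v$ satisfies*
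$$|\mathrm{dist}_b(v)-\mu(b)x(v)|\le C\sqrt{L\log L}.$$
*The constant $C$ and the threshold on $L$ are uniform over $b\in I$.*

*Proof.* Extend the lattice to all integer layers. A *crossing* of width $r\ge1$ ending at $v$ is a path to $v$ that starts in layer $x(v)-r$ and has its other vertices in layers $x(v)-r+1,\ldots,x(v)$. Let $\sigma(v,r)$ be the smallest length of such a crossing, and let $m_L(r)=\mathbf E\sigma(v,r)$.

The straight crossing has length at most $(1+b)r$. So a shortest crossing has at most $Ar$ arcs, where $A=\max_{b\in I}(1+b)/b$. As a function of $\omega$, the value $\sigma(v,r)$ is therefore concave with Lipschitz constant $\sqrt{Ar}$. Talagrand's inequality gives
$$\Pr[\,|\sigma(v,r)-m_L(r)|\ge t\,]\le Ce^{-t^2/(Cr)}. \tag{3}$$
In particular, the minimum of $\sigma(v,r)$ over a layer has expectation at least $m_L(r)-C\sqrt{r\log L}$.

A shortest crossing of width $r$ can be extended backward by a shortest crossing of width $r'$ that ends at its first vertex. The two slabs have disjoint arc sets, so $m_L(r+r')\le m_L(r)+m_L(r')$. Hence $\mu_L=\lim_r m_L(r)/r$ exists and equals $\inf_r m_L(r)/r$.

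Conversely, a path that traverses a slab contains a crossing of it. This crossing ends at the first visit to the far layer and starts at the last earlier visit to the near layer. A crossing of width $kr$ thus contains $k$ arc-disjoint crossings of width $r$. Letting $k$ grow, we obtain
$$\mu_Lr\le m_L(r)\le\mu_Lr+C\sqrt{r\log L}. \tag{4}$$

Next let $L\le L'\le2L$ and $r=\lfloor L/(4A)\rfloor$. A shortest crossing of width $r$ stays within $L/4$ arcs of its end, so $m_L(r)=m_{L'}(r)$. By (4), $|\mu_L-\mu_{L'}|\le C\sqrt{(\log L)/L}$. Summing over successive doublings shows that $\mu_L$ has a limit $\mu$ and that
$$|\mu_L-\mu|\le C\sqrt{(\log L)/L}. \tag{5}$$
Each $m_L(r)$ is nondecreasing and concave in $b$, and therefore so is $\mu$.

In the original network, for $x=x(v)\ge1$,
$$\min_{u:\,x(u)=x}\sigma(u,x)\le\mathrm{dist}_b(v)\le\sigma(v,x)+2(1+b).$$
Distances in layer 0 are at most $2(1+b)$. Apply (3) to all vertices with $t=C\sqrt{L\log L}$ for a large enough $C$, and then use (4) and (5). □

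*Proof of Theorem 6.* The one-sided derivative of a concave function is monotone and hence differentiable almost everywhere. So for almost every $b$ there is an $a\ge0$ such that $\mu(b+t)=\mu(b)+at+O(t^2)$ as $t\to0$. Fix such a $b$ and let $\delta=((\log L)/L)^{1/4}$.

With probability at least $1-3/L$, Lemma 6 applies to all three shifts $b-\delta$, $b$ and $b+\delta$. Lemma 5 then gives, for every $v$,
$$|h(v)-a\,x(v)|\le C\Big(\delta L+\frac{\sqrt{L\log L}}{\delta}\Big)=O(L^{3/4}\log^{1/4}L).$$
An arc increases $x$ by at most one, so Lemma 4 applies with $\Lambda=O(L^{3/4}\log^{1/4}L)$. There are always $O(L)$ passes, so the exceptional event adds only $O(1)$ to the expectation. □

### 7.2. The Bellman–Ford–Moore algorithm

**Theorem 7.** *Fix $b>0$ and suppose that four independent copies of $\omega$ satisfy $\omega_0>\omega_1+\omega_2+\omega_3+2b$ with positive probability. Then synchronous BFM makes $\Theta(nL)$ scans on the lattice with probability $1-o(1)$.*

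The condition holds, for example, if $\omega$ is uniform and $b<1/2$.

*Proof.* There are $O(L)$ passes, which gives the upper bound.

Fix a direction within the layers. Call an arc from one layer to the next *weak* if it is longer than the detour that takes one step in this direction, one step forward, and one step in the opposite direction. Each such arc is weak with the same probability $p>0$. A walk from $s$ to layer $x$ contains a forward arc out of each of the layers $0,\ldots,x-1$. The events that these arcs are weak involve disjoint sets of arcs. So the walk has no weak arc with probability at most $(1-p)^x$.

Consider the walks from $s$ that end in a layer $x\ge L/2$ and have at most $x+1+\epsilon L$ arcs. After the first arc, such a walk makes at most $2L$ steps, of which at most $\epsilon L$ are not forward. The number of these walks is at most
$$2L^q\sum_{i\le\epsilon L}\binom{2L}{i}(2q)^i ,$$
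which is $o((1-p)^{-L/2})$ for a small enough constant $\epsilon$. With probability $1-o(1)$, all of them contain a weak arc.

Replacing a weak arc by its detour shortens a walk and adds two arcs. So every vertex $v$ in a layer $x\ge L/2$ has $d_{k+2}(v)<d_k(v)$ for $x+2\le k\le x+1+\epsilon L$. Each of these vertices is scanned $\Omega(L)$ times. □

### 7.3. Arbitrary lengths

By Theorem 1, a square toroidal grid takes $O(n^{3/2})$ scans whatever its lengths. Once arcs go both ways, no polynomial saving holds for all lengths.

**Theorem 8.** *For every fixed $\epsilon>0$, the two-dimensional lattice has lengths without negative cycles for which the ideal algorithm makes $\Omega(n^{2-\epsilon})$ scans. On the bipartite version the same holds for Tarjan's algorithm.*

*Proof.* A *gadget* with parameters $(a,\tau,\rho,W)$ is an acyclic subnetwork of an $a\times a$ square. It is entered only at its top left corner, from which all its vertices are reachable. Its arc lengths are nonpositive and its paths have length at least $-\rho$.

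The gadget *fires* in pass $k$ if its entry is scanned in that pass with a label more than $\rho$ below all its earlier labels, and stays in $T$ with this label through pass $k+\tau$. All old labels in the gadget then exceed the new label of the entry, so they obstruct nothing. We require that every firing cause at least $W$ scans in the gadget during passes $k,\ldots,k+\tau$. A single vertex is a gadget with parameters $(1,0,0,1)$.

Given a gadget and positive integers $K,p$, we build one of side $a'=K(a+1)+4p$. Number rows and columns from 0. The new gadget has the following parts.

- A path from the entry winds back and forth through columns $1,\ldots,a'-1$ of the first $4p$ rows.
- For $i=1,\ldots,p$, a *tap* of length $-i(\rho+1)$ leads from column 1 to column 0 in row $4i-1$.
- A path runs down column 0 from row 3.
- The remaining rows form $K$ bands of height $a+1$. In each band, a path runs from column 0 along the top row. Below it lie $K$ copies of the given gadget, each entered by an arc from this path.

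All new arcs other than taps have length 0. Paths in the new gadget have length at least $-\rho'$, where $\rho'=p(\rho+1)+\rho$. Put $\tau'=4(p+1)a'$.

Suppose the new gadget fires in pass $k$. The tail of tap $i$ is scanned in pass $k+4i(a'-1)$. Within $2a'-4$ further passes, the entry of every copy is scanned with a label more than $\rho$ below its earlier ones. If $\tau<2a'$, then $\tau$ more passes are completed before the next tap is used, and by pass $k+\tau'$. So each copy fires $p$ times, and the new gadget has parameters $(a',\tau',\rho',pK^2W)$.

Fix a large multiple $K$ of four, and apply the construction $j$ times with $p=K/4$. The condition $\tau<2a'$ holds throughout, since $\tau\le(K+4)a\le2Ka$. The resulting side satisfies $K^j\le a\le4K^j$, and $W=(K^3/4)^j$.

Take the largest $j$ with $K(a+1)\le L/2$, and apply the construction once more with $p=\lfloor L/8\rfloor$. The result fits in the lattice and has $W=\Omega(L^{4-\log_K4})$. This is $\Omega(n^{2-\epsilon})$ for large $K$. Join the source to its entry by an arc of length 0, so that it fires once.

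Give every other arc a length greater than $2\rho$, where $\rho$ now belongs to the final gadget. Every walk that uses such an arc has positive length, so there is no negative cycle. A positive label never replaces a nonpositive one, and a vertex of $T$ with a nonpositive label has only ancestors of that kind. The additional arcs therefore do not affect the scans we counted. The last claim of the theorem follows from Lemma 1. □

## 8. Concluding remarks

On the toroidal grid skeleton of [5], Theorems 1 and 2 determine the order of growth of both the ideal algorithm and synchronous BFM. The gain from subtree disassembly is a factor of $\Theta(\sqrt n)$. The linear bound needs no randomness: it holds because no tree in that graph has two vertices of equal depth in one row.

Cherkassky and Goldberg inferred from their data that the order of scans by depth matters little once labels are kept current. Theorems 3 and 4 show that it can matter a great deal in the worst case. Moving a relabeled vertex to the tail of the queue takes constant time, and on narrow networks it replaces a quadratic bound by a nearly linear one. This is a reason to prefer their ideal version.

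The main open problem is the true number of scans on two-way random lattices. The data suggest a constant or slowly growing number per vertex, and we prove only a polynomial saving. Our proof also leaves out a set of shifts of measure zero, and we cannot show that any particular shift lies outside that set.
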